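# Overstepping the line minimum in a curving valley

Claude

*Autonomous unpublished manuscript*

Murtagh and Sargent suggested that steps which pass the minimum along the line may get round a curving valley faster than steps which do not. This paper measures the gain for functions $\phi+\frac12K\|c\|^2$ as $K\to\infty$. The floor $c=0$ is assumed regular, curved in every tangent direction, and free of stationary points over a fixed range of function values to be crossed, and no step may rise above its starting value. Without overstepping, at least a multiple of $K^{1/3}$ steps is needed. With it, and with a sufficient-decrease constant $\epsilon=o(K^{-1/4})$, the least number is asymptotic to an explicit multiple of $K^{1/4}$. For a single constraint the least number has order $K^{1/4}+(\epsilon K)^{1/3}$ throughout $0<\epsilon\le\frac14$, and a damped Gauss–Newton method attains this order.

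## 1. Introduction

Murtagh and Sargent (1970) found that on two valley problems their rank-one method did as well or better with a trial step that was plainly too long than with a carefully estimated one. They offered a tentative explanation: a long step passes the line minimum and sets up a zig-zag which takes the bend quickly, whereas a short one leaves the search creeping along one wall. We ask how much overstepping can gain, and how the gain depends on the constant $\epsilon$ in their sufficient-decrease condition, which they set to $10^{-8}$.

An elementary balance shows what to expect from creeping. In a valley of stiffness $K$, a tangential step of length $h$ gains about $h$ from the slope of the floor and loses about $Kh^4$ to the wall, so about $K^{1/3}$ steps are needed. We claim no novelty for this estimate. Our main finding is that overstepping lowers the exponent to $\frac14$, and no further, although every step is straight and reduces the function.

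The mechanism is that a step which runs on until the function has almost regained its starting value stores the height lost by the floor as height on the wall. The search then moves in a channel of width $K^{-1/2}$, which has room for chords of length $K^{-1/4}$. The stored height is released by one step at the end.

The closest earlier work known to us is that of Jarre (2013), who showed that piecewise linear descent paths for a function of Nesterov need a number of segments exponential in the dimension. The general bound of Nesterov and Polyak (2006) for regularised Newton steps grows as the square root of the Lipschitz constant of the Hessian, which here gives $K^{1/2}$. The benefit of over-relaxation on quadratics is classical (Young, 1954; Raydan and Svaiter, 2002). Counting chords by an integral of the square root of the curvature is an idea from polygonal approximation (Fejes Tóth, 1948; McClure and Vitale, 1975). We know of no earlier result giving the exponent $\frac14$ for descent in a valley, or the dependence on $\epsilon$.

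Valleys can also be attacked by allowing the function to increase (Grippo, Lampariello and Lucidi, 1986) or by curving the steps (Transtrum, Machta and Sethna, 2011). Our lower bounds do not apply to such methods.

## 2. Valleys and admissible steps

We consider

$$f(x)=\phi(x)+\tfrac12K\|c(x)\|^2 \tag{1}$$

where $\phi:R^n\to R$ and $c:R^n\to R^m$ are infinitely differentiable and $1\le m<n$. Let $g$ be the gradient of $f$, $A$ the Jacobian of $c$, and $P$ the orthogonal projector onto the null space of $A$. The *floor* is $M=\{x\mid c(x)=0\}$, and its bending is measured by the vector

$$Q_x(d)=c''(x)[d,d]\in R^m.$$

Fix $a\in M$ and numbers $F_1<\phi(a)\le F$. The starting point $x_0$ may depend on $K$, with $x_0\to a$ and $f(x_0)\to F$ as $K\to\infty$. The task is to reduce $f$ to $F_1$. The following conditions are assumed throughout.

(i) $\phi$ is bounded below, $\Omega=\{x\mid\phi(x)\le F+1,\ \|c(x)\|\le1\}$ is bounded, and $A$ has rank $m$ on $M\cap\Omega$.

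(ii) $P\nabla\phi\ne0$ on $\Sigma=\{y\in M\mid F_1\le\phi(y)\le F\}$.

(iii) $Q_y(d)\ne0$ whenever $y\in M\cap\Omega$ and $d\neq0$ is tangent to $M$ at $y$.

Given $0<\epsilon\le\frac14$, a step $p$ from $x$ is *admissible* if

$$f(x+tp)\le f(x),\qquad 0\le t\le1, \tag{2}$$

$$f(x)-f(x+p)\ge-\epsilon\,g(x)^Tp>0. \tag{3}$$

Condition (3) is that of Goldstein (1965) and Armijo (1966), and is condition (11) of Murtagh and Sargent. Condition (2) permits overstepping, but forbids tunnelling through the high ground inside the bend.

Let $N(K,\epsilon)$ be the least number of admissible steps leading from $x_0$ to a point where $f\le F_1$. The directions are unrestricted, so a lower bound on $N$ applies to every variable-metric method whose steps are admissible.

## 3. The least number of steps

Consider piecewise smooth paths $\gamma$ in $M$ which start at $a$, lie thereafter in $\{\phi<F\}$, and end in $\{\phi\le F_1\}$. Define

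$$J(\gamma)=\int\frac{\|Q_\gamma(\dot\gamma)\|^{1/2}}{(F-\phi(\gamma))^{1/4}}\,dt,\qquad J^*=\inf_\gamma J(\gamma). \tag{4}$$

The integral does not depend on the parametrisation. Conditions (ii) and (iii) make $J^*$ finite and positive.

**Theorem 1:** *Under* (i)–(iii), *for any choice of $\epsilon=\epsilon(K)$,*

$$N(K,\epsilon)\ge\left(\tfrac14J^*+o(1)\right)(K/2)^{1/4}. \tag{5}$$

*If $\epsilon K^{1/4}\to0$, then* (5) *holds with equality.*

This is proved in Appendix 2. The best route thus solves a brachistochrone problem on the floor, with speed proportional to the fourth root of the height lost. In the construction a typical step starts on the outer wall, crosses the valley, almost touches the inner wall at the same height, and returns to the outer wall. The theorem includes a start on the floor itself, where nothing has yet been stored.

## 4. The price of a sufficient decrease

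A step may be required to keep a fraction $\mu$ of the best decrease found along it, where $0<\mu\le1$:

$$f(x)-f(x+p)\ge\mu\max_{0\le t\le1}\{f(x)-f(x+tp)\}. \tag{6}$$

A step which does not pass the first line minimum satisfies (2), and satisfies (6) with $\mu=1$. Both (6) and (3) draw on the stored height.

**Theorem 2:** *Under* (i)–(iii) *there is a $\beta>0$, independent of $K$, $\mu$ and $\epsilon$, such that for large $K$:*

(a) *at least $\beta(\mu K)^{1/3}$ steps satisfying* (2) *and* (6) *are needed to reach $f\le F_1$;*

(b) *if $m=1$, then $N(K,\epsilon)\ge\beta(\epsilon K)^{1/3}$.*

This is proved in Appendix 3. Together with Theorem 1 and Theorem 4 below, it shows that for a single constraint

$$N(K,\epsilon)\asymp K^{1/4}+(\epsilon K)^{1/3},\qquad 0<\epsilon\le\tfrac14, \tag{7}$$

where $\asymp$ means that the ratio lies between two positive constants for large $K$.

The restriction in (b) cannot simply be dropped. When the floor bends in two independent normal directions, the order does not depend on $\epsilon$ at all.

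**Theorem 3:** *Suppose, in addition to* (i)–(iii), *that $F>\phi(a)$, and that at each $y\in\Sigma$ the vectors $Q_y(d)$, with $d$ tangent to $M$, do not all lie on one line through the origin. Then $N(K,\epsilon)\asymp K^{1/4}$ uniformly for $0<\epsilon\le\frac14$.*

The steps used in the proof, given in Appendix 4, leave almost tangentially to the contour, so that (3) demands very little of them.

## 5. Algorithms

The order in (7) can be attained with familiar search directions, provided the step is forced to be long. We add to (2) and (3) the requirement

$$f(x)-f(x+p)\le-2\epsilon\,g(x)^Tp. \tag{8}$$

Conditions (3) and (8) form Goldstein's two-sided test, but here both constants may be near zero. Along any descent direction $d$, the smallest $\alpha>0$ with

$$f(x)-f(x+\alpha d)=-\epsilon\alpha\,g(x)^Td \tag{9}$$

exists because $f$ is bounded below, and $p=\alpha d$ satisfies (2), (3) and (8).

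**Algorithm 1** (Damped Gauss–Newton directions)

(a) If $f(x)\le F_1$, stop. Otherwise, if $\phi(x)\le F_1-K^{-1/3}$, make the *closing step* $p=-A^T(AA^T)^{-1}c$ and stop.

(b) Set $d=-(KA^TA+\lambda I)^{-1}g$, where $\lambda=K^{1/4}+(\epsilon K)^{1/3}$.

(c) Make any step $p=\alpha d$ satisfying (2), (3) and (8), and return to (a).

The damping in (b) is that of Levenberg (1944) and Marquardt (1963).

**Theorem 4:** *Under* (i)–(iii), *for large $K$, Algorithm 1 reaches $f\le F_1$ in $O(K^{1/4}+(\epsilon K)^{1/3})$ admissible steps, uniformly for $0<\epsilon\le\frac14$.*

In a valley of uniform cross-section the directions need no tuning. We use a standard modification of Newton's method (Nocedal and Wright, 2006, Section 3.4).

**Algorithm 2** (Modified Newton directions)

As Algorithm 1, but with $d=-B^{-1}g$, where $B$ is the Hessian of $f$ with every eigenvalue less than 1 replaced by 1, and with $\alpha$ the smallest positive root of (9).

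**Theorem 5:** *Suppose, in addition to* (i)–(iii), *that $m=1$, $\|\nabla c\|=1$ on $M$, $F>\phi(a)$ and $\epsilon K^{1/4}\to0$. Let $\gamma$ be the steepest-descent path of $\phi$ on $M$ from $a$ to the level $F_1$. Then Algorithm 2 reaches $f\le F_1$ in*

$$\left(J(\gamma)+o(1)\right)(K/2)^{1/4}$$

*admissible steps. For large $K$, the sign of $c$ changes at every step before the closing one.*

Both theorems are proved in Appendix 5. For $n=2$ we have $J(\gamma)=J^*$, so Algorithm 2 takes asymptotically four times the least possible number of steps. By Theorem 2(a), the same rule for directions needs at least a multiple of $K^{1/3}$ steps if each search stops at the first line minimum.

## 6. Discussion of examples

**Example 1.** *Rosenbrock's valley.* In coordinates $\xi_1,\xi_2$ take $\phi=(1-\xi_1)^2$ and $c=\xi_1^2-\xi_2$. The usual test function has $K=200$. Starting on the floor at $(-1,1)$, with $F=4$ and $0<F_1<4$, we obtain

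$$J^*=\sqrt2\int_{\sqrt{F_1}}^2(4-s^2)^{-1/4}\,ds.$$

This tends to $2.396\ldots$ as $F_1\to0$, so the coefficient of $(K/2)^{1/4}$ in (5) tends to about $0.60$. The law (7) applies.

**Example 2.** *The four-dimensional banana.* In the fourth example of Murtagh and Sargent, $c$ is proportional to $\big(10(\xi_1^2-\xi_2),\ \sqrt{90}\,(\xi_3^2-\xi_4)\big)$ and $\phi$ is a positive-definite quadratic. A tangent vector is determined by its components $d_1,d_3$, and $Q(d)$ is proportional to $(10d_1^2,\sqrt{90}\,d_3^2)$. Theorem 3 therefore applies on any range of levels satisfying (ii), provided $F>\phi(a)$.

**Example 3.** *A spherical constraint.* For $c=\frac12(\|x\|^2-1)$ we have $Q(d)=\|d\|^2$ and $\|\nabla c\|=1$ on $M$, as Theorem 5 requires.

## 7. Conclusions

The mechanism proposed by Murtagh and Sargent exists, and in the valleys considered it is worth a factor of order at least $K^{1/12}$ in the number of steps. For a single constraint the order $K^{1/4}$ is attainable exactly when $\epsilon=O(K^{-1/4})$. Their value $10^{-8}$ is below $K^{-1/4}$ for all $K<10^{32}$.

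The results are asymptotic, and count steps rather than function evaluations. For a quartic $f$, however, both (9) and exact line minimisation amount to solving a cubic. We have not shown that the rank-one algorithm itself exploits the mechanism, and that algorithm does not test (2). When $m\ge2$ and the curvature vectors at each point lie on one line, as for a space curve, the order of $N$ for $\epsilon\gg K^{-1/4}$ is only bracketed by Theorems 1 and 4.

## Appendix 1

### Local estimates

In all the appendices $K$ is large, and $C$ and $\beta$ denote positive constants which may change from line to line. Constants and error terms are uniform over the steps and over $\epsilon$. For a step $p$ from $x$ we write $\psi(t)=f(x+tp)-f(x)$.

Every sequence of steps from $x_0$ satisfying (2) stays in $\Omega_K=\{f\le F+\frac12\}$. On this set $\|c\|=O(K^{-1/2})$. By (i), $\Omega_K\subset\Omega$, and its points are within $O(K^{-1/2})$ of $M$. Let $\pi$ be the nearest-point projection onto $M$. Near $M\cap\{\phi\le F+\frac34\}$ the map $x\mapsto(\pi(x),c(x))$ is a diffeomorphism. We write $X(y,u)$ for the point with $\pi=y$ and $c=K^{-1/2}u$. For bounded $u$,

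$$f(X(y,u))=\phi(y)+\tfrac12\|u\|^2+O(K^{-1/2}).$$

*Length of a step.* By (iii) and compactness,

$$\|A(x)d\|+\|Q_x(d)\|\ge\beta\qquad(x\in\Omega_K,\ \|d\|=1). \tag{1.1}$$

Suppose $\Omega_K$ contains a segment from $x$ with unit direction $d$ and length $h=C_0K^{-1/4}$. The quadratic $c(x)+tAd+\frac12t^2Q_x(d)$ is then $O(K^{-1/2}+h^3)$ on $[0,h]$. Hence $Ad=o(1)$ and $\|Q_x(d)\|\le C/C_0^2+o(1)$, which contradicts (1.1) if the constant $C_0$ is large. Every step lying in $\Omega_K$ therefore satisfies

$$p=O(K^{-1/4}),\qquad Ap=O(K^{-1/2}),\qquad g^Tp=O(1). \tag{1.2}$$

By (1.1) and (1.2) there is a $C_1$ such that $\|Q_x(p)\|\ge\beta\|p\|^2$ whenever $\|p\|\ge C_1K^{-1/2}$. For shorter steps $K\|p\|^4\le\|p\|$. In all cases, then,

$$K\|p\|^4\le CK\|Q_x(p)\|^2+\|p\|. \tag{1.3}$$

*Profile of a step.* Let $p$ join $X(y,u_0)$ to $X(y',u_1)$, with $u_0,u_1$ bounded and $K^{1/4}p=d+o(1)$ for a bounded $d$. The function $K^{1/2}c(x+tp)$ has end values $u_0,u_1$ and second derivative $Q_y(d)+o(1)$. Hence, in $C^2[0,1]$,

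$$\psi(t)=\tfrac12\left\|(1-t)u_0+tu_1-\tfrac12t(1-t)Q_y(d)\right\|^2-\tfrac12\|u_0\|^2+o(1). \tag{1.4}$$

We call the polynomial on the right the *profile*. Suppose that, up to $o(1)$, it belongs to a compact family each member of which

- is negative on $(0,1)$;
- has a negative first or second derivative at $0$;
- is negative, or has a positive derivative, at $1$.

If also $\psi'(0)<0$ and $\psi(1)<0$, then (2) holds for large $K$. Indeed $\psi$ decreases near $0$, is negative or increasing near $1$, and is negative in between by uniform convergence. We call this the *profile test*.

*The closing step.* Suppose $x\in\Omega_K$, $f(x)>F_1$ and $\phi(x)\le F_1-K^{-1/3}$. Then $E=\frac12K\|c(x)\|^2>K^{-1/3}$. Along the closing step $c(x+tp)=(1-t)c(x)+O(K^{-1})$, and so, in $C^1[0,1]$,

$$\psi(t)=E\{(1-t)^2-1\}+O(K^{-1/2}).$$

The error is $o(E)$, so the step is admissible for $\epsilon\le\frac14$. It ends with $f=\phi(x)+O(K^{-1/2})<F_1$.

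## Appendix 2

### The least number of steps

**Proof of Theorem 1:**

Let $\Phi_s$ be the flow on $M$ of $-P\nabla\phi/\|P\nabla\phi\|^2$. By (ii) it is defined near $\Sigma$ for small $s$, and it lowers $\phi$ by exactly $s$. By (iii), applying it to a path multiplies $\|Q_\gamma(\dot\gamma)\|$ by $1+O(s)$.

*Lower bound.* Take $N$ admissible steps reaching $f\le F_1$, and fix a small $s>0$. On any one step put $\gamma(t)=\pi(x+tp)$. By (1.2), $\dot\gamma=p+O(K^{-1/2})$. Hence

$$Q_\gamma(\dot\gamma)=Q_x(p)+O(K^{-3/4})=4\{c(x)-2c(x+\tfrac12p)+c(x+p)\}+O(K^{-3/4}).$$

At each of the three points, (2) gives $\frac12K\|c\|^2\le F-\phi(\gamma(t))+o(1)$. For large $K$ it follows that

$$\|Q_\gamma(\dot\gamma)\|\le16\,(2/K)^{1/2}\,(F+s-\phi(\gamma))^{1/2}.$$

Thus each step contributes at most $4(2/K)^{1/4}$ to the integral (4) with $F+s$ in place of $F$.

Join $a$ to $\pi(x_0)$ by an arc of length $o(1)$, and follow the projected steps until $\phi$ first equals $F_1+s$. Apply $\Phi_s$ to this path, and precede it by the flow line from $a$ to $\Phi_s(a)$, which contributes $O(s^{3/4})$ to (4). The result is a permitted path, so

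$$J^*\le(1+Cs)\{4(2/K)^{1/4}N+o(1)\}+Cs^{3/4}.$$

Letting $K\to\infty$ and then $s\to0$ gives (5).

*Upper bound when $F>\phi(a)$.* Fix $0<\eta<\frac12$. By (iii) the integrand of (4) is Lipschitz in $\dot\gamma$. We may therefore prolong a nearly optimal path slightly along the flow and approximate it by a broken geodesic $\gamma$ which ends where $\phi<F_1$. Choose $\gamma$ and $F'$, with $\max\phi(\gamma)<F'<F$, so that its integral with $F'$ in place of $F$ is at most $J^*+\eta$.

Put $\rho=\{2(F'-\phi(\gamma))\}^{1/2}$, and parametrise each smooth arc so that

$$Q_\gamma(\dot\gamma)=16(1-\eta)\rho\,\nu,\qquad\|\nu\|=1.$$

The integrand is then the constant $4\cdot2^{1/4}(1-\eta)^{1/2}$. Divide each arc into equal parameter intervals of length $(1+o(1))K^{-1/4}$. Their total number is at most

$$\left(\tfrac14+o(1)\right)(1-\eta)^{-1/2}(J^*+\eta)(K/2)^{1/4}. \tag{2.1}$$

Perturb the first arc by $o(1)$ in $C^2$ so that it starts at $\pi(x_0)$, keeping its other end and the functions $\rho,\nu$ unchanged.

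Over each division point $y$ place a vertex $X(y,\rho'\nu)$. At a corner where $\nu$ jumps, place one vertex for each of its two values. Put $\iota=(\epsilon K^{-1/4})^{1/2}$, so that $\epsilon=o(\iota)$ and $\iota=o(K^{-1/4})$. By continuity we can choose $\rho'=\rho+o(1)$ so that $f=F'-j\iota$ at the $j$th vertex.

By (1.4), a step between consecutive vertices of an arc has profile

$$\tfrac12\rho^2\left[\{1-8(1-\eta)t(1-t)\}^2-1\right].$$

This is negative on $(0,1)$, with negative slope at $0$ and positive slope at $1$. A step at a corner has $d=0$, and its profile is a strictly convex quadratic vanishing at both ends. The step from $x_0$ to the first vertex has a convex quadratic profile with end value $F'-F<0$.

All these steps pass the profile test. They satisfy (3) because $g^Tp=O(1)$ and the decrease is at least $\iota$. A closing step finishes the descent. The number of steps exceeds (2.1) by $O(1)$, and $\eta$ is arbitrary.

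*Upper bound when $F=\phi(a)$.* Fix a small $\delta>0$ and run Algorithm 1 until $\phi\le F-\delta$. Here $\lambda\sim K^{1/4}$. By (5.2) and (5.5) below, whose proofs use only Appendix 1, this takes at most $C\delta^{1/2}K^{1/4}$ steps, of total length $O(\delta)$. By (8) and (1.2) each lowers $f$ by $O(\epsilon)$, so $f$ is still $F+o(1)$.

Along a subsequence of any given sequence of values of $K$, the point reached tends to some $a'\in M$ with $\phi(a')=F-\delta$ and $\|a'-a\|=O(\delta)$. The previous case applies from $a'$.

To bound the infimum for $a'$, join $a'$ to $\Phi_\delta(a)$ within their common level set of $\phi$ on $M$. By (ii) this can be done with length $O(\delta)$, and so at a cost $O(\delta^{3/4})$. Then follow the image under $\Phi_\delta$ of a nearly optimal path from $a$, stopped at the level $F_1$. The infimum for $a'$ is thus at most $(1+C\delta)J^*+C\delta^{3/4}$. Letting $\delta\to0$ completes the proof. Q.E.D.

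## Appendix 3

### Lower bounds under a decrease condition

**Proof of Theorem 2:**

Write $\ell=\|p\|$, and let $L=\sum\ell$ be the total length of the $N$ steps. Since $\phi$ falls from $\phi(a)+o(1)$ to at most $F_1$, we have $L\ge\beta$. The total decrease of $f$ is $O(1)$. By Hölder's inequality $\sum\ell^4\ge L^4/N^3$. Hence, for $0<\kappa\le1$,

$$K\sum\ell^4\le C(\kappa^{-1}+L)\quad\text{implies}\quad N\ge\beta(\kappa K)^{1/3}. \tag{3.1}$$

By (1.2), $K^{1/2}\ell^3=O(\ell)$, and so

$$K^{1/2}c(x+tp)=K^{1/2}\{c(x)+tAp+\tfrac12t^2Q_x(p)\}+O(\ell), \tag{3.2}$$

both sides being bounded.

(a) By (3.2), $\psi$ differs by $O(\ell)$ from a quartic with leading coefficient $\frac18K\|Q_x(p)\|^2$. By (2) and (6), $|\psi(t)|\le|\psi(1)|/\mu$. The fourth difference at $t=0,\frac14,\frac12,\frac34,1$ therefore gives

$$K\|Q_x(p)\|^2\le C(|\psi(1)|/\mu+\ell).$$

Summing, and using (1.3) and (3.1) with $\kappa=\mu$, proves (a).

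(b) For $m=1$, condition (iii) makes $Q$ of one sign on non-zero tangent vectors over the component of $M\cap\Omega$ containing $a$. The steps project into this component. Replacing $c$ by $-c$ if necessary, we take the sign positive.

After enlarging $C_1$, we have $Q_x(p)\ge\beta\ell^2$ when $\ell\ge C_1K^{-1/2}$. For shorter steps $K^{1/2}Q_x(p)=O(\ell)$. Thus (3.2) may be written

$$K^{1/2}c(x+tp)=u(t)+O(\ell),\qquad u(t)=u_0+bt+wt^2,$$

where $u_0=K^{1/2}c(x)$, $b=K^{1/2}Ap$ and $w=\frac12K^{1/2}\max\{Q_x(p),0\}$. Moreover $K\ell^4\le Cw^2+\ell$.

Put $R=-g^Tp+C\ell$ with $C$ sufficiently large. Condition (2) and the relation $g^Tp=u_0b+O(\ell)$ give

$$u(t)^2\le u_0^2+R,\qquad|u_0b|\le R.$$

Write $u_1=u(1)$ and $v_-=\max\{-v,0\}$. We claim that

$$w^2+16\{(u_1)_-^2-(u_0)_-^2\}\le CR. \tag{3.3}$$

If $u_0^2\le R$, then $|u|\le(2R)^{1/2}$ on $[0,1]$, which bounds both $w$ and $u_1$ as required. Otherwise put $\rho=|u_0|>R^{1/2}$, so that $|b|\le R/\rho<\rho$ and $|u_1|\le\rho+R/\rho$.

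If $u_0>0$, then $w=u_1-u_0-b\le2R/\rho\le2R^{1/2}$. Also $u_1\ge u_0-|b|>0$, so (3.3) holds.

If $u_0<0$, then $w=u_1+\rho-b\le4\rho$. With $z=\max\{\rho-w,0\}$ we have $(u_1)_-\le z+|b|$, and hence $(u_1)_-^2\le z^2+3R$. Since $\rho^2-z^2\ge\min\{w,\rho\}^2\ge w^2/16$, (3.3) holds again.

Now $u_1$ differs by $O(\ell)$ from the $u_0$ of the next step. The terms in braces in (3.3) therefore telescope, up to $O(1+L)$. By (3), $\sum(-g^Tp)\le C/\epsilon$. Thus $K\sum\ell^4\le C(\epsilon^{-1}+L)$, and (3.1) proves (b). Q.E.D.

## Appendix 4

### Two directions of bending

**Proof of Theorem 3:**

By Theorem 1 it suffices to construct $O(K^{1/4})$ steps admissible for $\epsilon=\frac14$.

At a point of $\Sigma$ the downhill tangent vectors form an open set. The polynomial map $Q$ cannot send this set into a line, for it would then send the whole tangent space into that line. Near the point there are therefore smooth, uniformly downhill tangent fields $d_+,d_-$ for which $Q(d_\pm)$ are independent unit vectors. Write

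$$Q(d_\pm)=\nu\cos2\theta\pm\nu'\sin2\theta,\qquad e_\pm=-\nu\cos\theta\mp\nu'\sin\theta,$$

where $\nu,\nu'$ are orthonormal and $0<\theta<\pi/4$. All these quantities vary smoothly. We shrink the neighbourhood so that the estimates below are uniform on it.

Let $x=X(y,\rho e_+(y))$, with $\rho$ in a fixed compact subset of $(0,\infty)$. For $q>0$ consider the step to

$$X(y',\rho'e_-(y')),\qquad y'=\pi(y+K^{-1/4}q^{1/2}d_+).$$

Near $\rho$, the value of $f$ there is strictly increasing in $\rho'$. We can therefore choose $\rho'=\rho+o(1)$, continuously in $q$, so that $\psi(1)=-1/K$. By (1.4),

$$\psi'(0)=\tfrac12\rho q\cos\theta-2\rho^2\sin^2\theta+o(1).$$

By the intermediate value theorem there is a $q=4\rho\sin^2\theta/\cos\theta+o(1)$ for which also $\psi'(0)=-1/K$. The step then satisfies (3). Substitution in (1.4) gives the profile

$$-\tfrac18q^2t^2(1-t)(1+2\cos2\theta+t),$$

which passes the profile test.

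The step has length at least $\beta K^{-1/4}$, and lowers $\phi$ by at least a fixed multiple of its length, this multiple depending only on the fields $d_\pm$. As $f$ falls by only $1/K$, we have $\rho'>\rho$. The next step is made with the signs exchanged, and so on.

Cover $\Sigma$ by finitely many such neighbourhoods. Take $\delta>0$ so that every ball in $M$ of radius $3\delta$ centred on $\Sigma$ lies in one of them. We proceed in stages. At the start of a stage, at $X(y,u)$, select a neighbourhood containing the ball of radius $2\delta$ about $y$, and step to $X(y,\frac13\|u\|e_+)$. The profile of this step is a convex quadratic with end value $-\frac49\|u\|^2$ and initial slope at least $-\frac43\|u\|^2$, so it is admissible for $\epsilon=\frac14$. Then make alternating steps until their total length reaches $\delta$. As soon as $\phi\le F_1-K^{-1/3}$, make the closing step.

Each complete stage lowers $\phi$ by a fixed amount independent of $\rho$, so the number of stages is bounded in advance. Initially $\|u\|^2\to2(F-\phi(a))>0$. Thereafter $\|u\|$ is divided by 3 once in each stage and otherwise increases, so it does stay in a fixed compact subset of $(0,\infty)$. Each stage thus takes $O(K^{1/4})$ steps. Q.E.D.

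## Appendix 5

### Analysis of the algorithms

**Proof of Theorem 4:**

Before the closing step the iterates are within $o(1)$ of $\Sigma$, so $\sigma=\|P\nabla\phi\|$ is bounded above and away from zero. The matrix $(KA^TA+\lambda I)^{-1}$ equals $\lambda^{-1}I$ on the null space of $A$ and is $O(K^{-1})$ on its orthogonal complement. Since $\lambda=O(K^{1/3})$,

$$d=-\lambda^{-1}P\nabla\phi+O(K^{-1/2}),\qquad Ad=-c+O(K^{-1}). \tag{5.1}$$

Let $s=\phi(x)-\phi(x+p)$ and $E=\frac12K\|c\|^2$, and let a prime denote a value after the step. By (1.2) and (5.1),

$$s=(1+o(1))\alpha\sigma^2/\lambda\asymp\|p\|,\qquad-g^Tp=2\alpha E+(1+o(1))s. \tag{5.2}$$

The decrease of $f$ is $s+E-E'$. Condition (8) and $\epsilon\le\frac14$ therefore give

$$E'\ge(1-4\epsilon\alpha)E+s/3. \tag{5.3}$$

Suppose $\alpha\le\frac12$. By (5.1), $\|c(x+p)\|\le(1-\alpha)\|c\|+e$, where $e=C(\alpha/K+\alpha^2/\lambda^2)$. Using $(1-\alpha)^2\le1-\frac32\alpha$ and $K\|c\|e\le\frac14\alpha E+2Ke^2/\alpha$, we find

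$$E'\le(1-\tfrac54\alpha)E+3Ke^2/\alpha.$$

Comparison with (5.3) yields $E+\lambda^{-1}\le C(K^{-1}+K\alpha^2/\lambda^4)$, and the term $K^{-1}$ can be absorbed on the left. With $Y=E+\lambda^{-1}$ it follows that every step has

$$\alpha\ge\beta\min\{1,(Y\lambda^4/K)^{1/2}\}.$$

Put $Y_*=\beta_1K/\lambda^4$. Since $\epsilon\le\lambda^3/K$ and $\alpha\le C\lambda s$, we can fix $\beta_1>0$ so small that $Y_*\le1$ and $4\epsilon\alpha Y_*\le s/12$ at every step. With $W=\min\{1,(Y/Y_*)^{1/2}\}$ we then have

$$s\ge\beta W/\lambda,\qquad Y'\ge(1-4\epsilon\alpha)Y+s/3. \tag{5.4}$$

Consider the first $k$ steps, and let $D=\phi(x_0)-\phi(x_k)$, which is bounded.

A step starting with $W=1$ has $s\ge\beta/\lambda$, so there are at most $C\lambda D$ of these. Each lowers $W$ by at most $4\epsilon\alpha\le s/Y_*$.

A step starting with $W<1$ has $Y'\ge Y+s/4$, so that $Y'/Y_*\ge W^2+\beta W/(\lambda Y_*)$. Here $1/(\lambda Y_*)\le W^2\le W$. The step therefore either raises $W$ by at least $\beta/(\lambda Y_*)$ or brings it to 1. The second event occurs at most $C\lambda D+1$ times, since the next step, if any, starts with $W=1$.

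Because $f$ decreases, $Y_k\le Y_0+D$, so the net rise of $W$ is at most $(D/Y_*)^{1/2}$. The number of remaining steps is consequently at most $C\lambda Y_*\{(D/Y_*)^{1/2}+D/Y_*\}$. Altogether,

$$k\le1+C\lambda D^{1/2}. \tag{5.5}$$

The algorithm thus stops within $O(\lambda)$ steps. By Appendix 1 the closing step, if made, is admissible and gives $f\le F_1$. Q.E.D.

**Proof of Theorem 5:**

Choose the sign of $c$ as in Appendix 3, and let $u=K^{1/2}c(x)$. Suppose for the moment that $|u|$ is bounded away from zero.

Differentiating $\|\nabla c\|^2=1$ along $M$ gives $P\nabla^2c\,\nabla c=0$ there. Now split the Hessian

$$K\nabla c\nabla c^T+K^{1/2}u\nabla^2c+\nabla^2\phi$$

along $\nabla c(x)$ and its orthogonal complement. The normal entry is $K+O(K^{1/2})$, the mixed block is $O(1)$, and the tangential block is $K^{1/2}u\,P\nabla^2c\,P+O(1)$. The leading unit eigenvector $v$ is therefore within $O(K^{-1})$ of $\nabla c/\|\nabla c\|$. The other eigenvalues have exact order $K^{1/2}$ and the sign of $u$. Also

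$$v^Tg=K^{1/2}u+O(1),\qquad(I-vv^T)g=P\nabla\phi+O(K^{-1/2}).$$

If $u>0$, no eigenvalue is modified. Then $d=O(K^{-1/2})$ and $K^{1/2}Ad=-u+o(1)$. In $C^2$ on bounded intervals,

$$f(x+\alpha d)-f(x)=\tfrac12u^2\{(1-\alpha)^2-1\}+o(1).$$

As $\epsilon\to0$, the first root of (9) is $\alpha=2+o(1)$. The step has length $O(K^{-1/2})$ and takes $u$ to $-u+o(1)$.

If $u<0$, all eigenvalues but the leading one are replaced by 1. Then $d=-P\nabla\phi+O(K^{-1/2})$ and $Ad=O(K^{-1/2})$. With $\alpha=\tau K^{-1/4}$ we have, in the same sense,

$$f(x+\alpha d)-f(x)=\tfrac12\left[\{u+\tfrac12\tau^2Q(P\nabla\phi)\}^2-u^2\right]+o(1).$$

The left side has negative initial slope and is concave near $\tau=0$. The first root of (9) thus satisfies $\tau^2Q(P\nabla\phi)=4|u|+o(1)$, and again $u$ becomes $-u+o(1)$.

Each step lowers $f$ by $O(\epsilon)$ and raises $\phi$ by at most $O(K^{-1/2})$. By induction, over any $O(K^{1/4})$ steps preceding the closing step,

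$$\tfrac12u^2=F-\phi(x)+o(1)\ge F-\phi(a)+o(1).$$

This justifies the supposition about $u$, and shows that the signs alternate.

Each pair of steps moves $\pi(x)$ by $K^{-1/4}\{Z+o(1)\}$, where $Z$ is the positive multiple of $-P\nabla\phi$ with $Q(Z)=4\{2(F-\phi)\}^{1/2}$. This is Euler's method for the smooth field $Z$, with step $K^{-1/4}$ and local error $o(K^{-1/4})$. It therefore converges on bounded time intervals to the integral curve through $a$, which is $\gamma$.

In this parametrisation the integrand of (4) equals $2\cdot2^{1/4}$. The curve thus crosses the level $F_1$, transversally, at time $J(\gamma)/(2\cdot2^{1/4})$. Multiplying by $2K^{1/4}$ gives the stated number of steps, and the closing step adds one. Q.E.D.
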